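# Exact Knockoff Generator for FDR Controlled Selection of Discrete Latent Variables with Local Encoding Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-X knockoffs control the false discovery rate (FDR) among observed variables. The latent variables of an autoencoder are not observed, and knockoffs applied even to an exact posterior sample can have FDR close to one. We solve this problem for finite-valued latent variables with a known generative model and an encoder whose errors are local and rare. Local means that each error involves at most $\Delta$ variables. Rare means that any $k$ given variables are all misread with probability at most $\varepsilon^k$.

For independent binary variables with $\varepsilon\Delta<1/60$, we construct a randomized correction of the encoder. Its output is distributed exactly as the true latent vector with each coordinate independently rerandomized with probability $60\varepsilon\Delta$. This gives finite-sample FDR control in every dimension, for any response driven by the latent variables and any knockoff statistic of the corrected variables. The threshold is sharp up to the constant: at $\varepsilon\Delta=1$ the relevant variables can be unidentifiable.

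With model-dependent constants, the method covers positive Markov random field priors and hidden confounders that act locally on the exposures. Under bounds on $\varepsilon\Delta^2$, it tolerates a misspecified error law and runs in expected linear time given the local error probabilities. The proof is a matrix-valued version of the induction behind the Lovász local lemma.

## 1 Introduction

The factors that a scientist wants to test are often not the quantities that were recorded. An image records pixels, while the question concerns the structures that produced them. An assay records overlapping signals, while the question concerns the underlying molecular states. Representation learning estimates such factors, but its errors are systematic: whether one factor is misread depends on its neighbours. An irrelevant factor can thereby inherit the association of a relevant one, and a larger sample makes this false discovery more likely.

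For observed variables, knockoffs (Barber & Candès, 2015; Candès et al., 2018) add FDR control to any learning method. Liu & Zheng (2018) generate knockoffs with an autoencoder, using a latent variable given which the features are independent. They close by proposing the reverse use: giving learned representations, such as image features, finite-sample FDR guarantees. This paper takes up that proposal for the latent variables themselves.

The problem is as follows. We observe $n$ i.i.d. copies of $(X,Y)$. The data $X$, of any type, come from a known decoder applied to a hidden code $Z=(Z_1,\dots,Z_d)$, whose coordinates each take $K\ge2$ values. For an unknown set $S$,
$$Y\perp\!\!\!\perp (X,Z)\mid Z_S, \tag{1}$$
and the law of $Y$ given $Z_S$ is arbitrary. We want a selection $\hat S$ with $\mathrm{FDR}=E\big[|\hat S\setminus S|/(|\hat S|\vee1)\big]\le q$.

**Definition 1.1.** A pair of random vectors $(Z',\tilde Z)$ with side information $V$ is *valid for $S$* if, for each $k\notin S$, swapping $Z'_k$ and $\tilde Z_k$ preserves the law of $(Z',\tilde Z,V,Y)$.

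Statistics $W_k$ computed from $n$ rows of $(Z',\tilde Z,V,Y)$ have the *flip-sign property* if swapping the $k$th pair of columns negates $W_k$ and leaves the other statistics unchanged. Knockoff+ selects $\hat S=\{k:W_k\ge\tau\}$, where
$$\tau=\min\Big\{t\in\{|W_k|\}_k\setminus\{0\}:\ \frac{1+\#\{k:W_k\le -t\}}{\#\{k:W_k\ge t\}}\le q\Big\},\qquad \min\emptyset=\infty .$$

**Proposition 1** (Candès et al., 2018, Lemma 3.3 and Theorem 3.4). *If the rows are i.i.d. and valid for $S$, then Knockoff+ with any flip-sign statistics has $\mathrm{FDR}\le q$.*

Existing generators, exact (Sesia et al., 2019; Bates et al., 2021) or learned (Liu & Zheng, 2018; Romano et al., 2020), take the candidate variables as input. In linear Gaussian models, correlated errors can be made independent by adding Gaussian noise (Li & Fithian, 2021). That device does not apply when the errors depend on the signal.

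Inverting a misclassification matrix recovers population quantities (Kuroki & Pearl, 2014; Miao et al., 2018; Bravyi et al., 2021). However, the inverse gives signed weights, typically of size exponential in $d$, rather than data that a learning method can use. Other work on hidden variables obtains asymptotic guarantees as the number of measurements grows (Wang & Blei, 2019; Wang & Shah, 2025; Feng, 2026; Deaner et al., 2026; Beyhum et al., 2026). We know of no earlier exact FDR guarantee, for arbitrary responses and statistics, for many hidden variables whose errors interact nonlinearly at a fixed rate.

In this paper we show that the signed inverse becomes a probability kernel once it is followed by a little independent noise. The amount of noise does not depend on $d$ or $n$. This is a comparison of experiments in the sense of Blackwell (1953). It resembles the domination of locally dependent errors by independent ones (Liggett et al., 1997), but that coupling uses the locations of the errors, which we never see. Bresler et al. (2023) remove dependence without seeing it, approximately, in a random graph model.

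Section 2 gives the generator and its guarantees. Section 3 shows that a correction is needed and that the threshold has the right order. Section 4 gives a sampler.

## 2 An Exact Knockoff Generator for Latent Encoding Variables

Let $G$ be a graph on $[d]=\{1,\dots,d\}$. Write $N(A)$ for a set $A$ together with its neighbours, and suppose $|N(k)|\le\Delta$ for every $k$. Call $A$ and $A'$ *separated* if $N(A)\cap A'=\emptyset$.

We start from an encoder $\hat Z$ computed from $X$. Write $P_z$ for its law given $Z=z$, and set $T(z,\hat z)=P_z(\hat Z=\hat z)$. For some $\varepsilon>0$ and every $z$, we assume the following.

**(A1) Local errors.** The law of $\hat Z_A$ under $P_z$ depends only on $z_{N(A)}$. If $A$ and $A'$ are separated, then $\hat Z_A$ and $\hat Z_{A'}$ are independent under $P_z$.

**(A2) Rare errors.** For every $A$, $\;P_z(\hat Z_k\ne z_k\text{ for all }k\in A)\le\varepsilon^{|A|}$.

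Condition (A1) holds with bounded $\Delta$ for a convolutional encoder and decoder with conditionally independent pixels. Suppose that each coordinate is misread with probability at most $\varepsilon_0$. If the errors are independent given $Z$, then (A2) holds with $\varepsilon=\varepsilon_0$. Under (A1) alone it holds with $\varepsilon=\varepsilon_0^{1/\Delta}$, because every $A$ contains at least $|A|/\Delta$ pairwise separated vertices.

A *local channel with influence $B$* is a kernel
$$Q(o\mid z)=\prod_{i=1}^mQ_i(o_i\mid z_{F_i})$$
with finite-valued outputs and positive factors, where each $F_i$ is a nonempty clique of $G$. We require $\prod_iB_{ik}\le B$ for each $k$, where $B_{ik}\ge1$ is the largest factor by which a change of $z_k$ can multiply a value of $Q_i$. We view $Q$ as a matrix with rows indexed by $z$.

**The target channel.** Let $R_\delta(a,a')=(1-\delta)1\{a=a'\}+\delta/K$. This kernel replaces a symbol by a uniform one with probability $\delta\in(0,1)$. Suppose that the known prior is
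$$\pi(z)\propto\prod_k\pi_k(z_k)\prod_cw_c(z_c). \tag{2}$$
Here the $\pi_k$ are probability vectors, $1\le w_c\le L$, each $c$ is a clique of size at most $r$, and each vertex lies in at most $b$ of these cliques. Independent codes have $b=0$.

We use auxiliary variables in the manner of Edwards & Sokal (1988). Put $\theta=1/(8rL)$ and $a_c=(R_\theta^{-1})^{\otimes|c|}w_c$. The absolute row sums of $R_\theta^{-1}-I$ are at most $2\theta/(1-\theta)\le2/(7rL)$. Hence $|a_c-w_c|\le L(e^{2/(7L)}-1)<1/2$, so $a_c>0$. Therefore
$$Q_c(v_c\mid z_c)=\frac{a_c(v_c)\prod_{k\in c}R_\theta(z_k,v_{c,k})}{w_c(z_c)}$$
is a probability kernel.

If the $V_c$ are drawn independently from these kernels, the factors $w_c$ cancel in the joint law. Given $V$, the coordinates of $Z$ are then independent, with
$$\pi_k(a\mid V)\propto\pi_k(a)\prod_{c\ni k}R_\theta(a,V_{c,k}).$$
These laws are nondegenerate uniformly in $d$, since $\pi_k(a\mid V)\ge(\theta/K)^b\pi_k(a)$.

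Our target $Q$ outputs $V$ and, independently given $z$, a copy $Z'_k\sim R_\delta(z_k,\cdot)$ of each coordinate. It is a local channel with influence
$$B=(K/\delta)(8rKL^2)^b. \tag{3}$$

> **Algorithm 1: Knockoff generator for latent variables.** For each row:
> 1. Compute $\hat Z$ from $X$.
> 2. Draw $(Z',V)$ from row $\hat Z$ of the matrix $\Gamma=T^{-1}Q$.
> 3. Independently for each $k$, draw $\tilde Z_k$ from $\mu_k(\cdot\mid V)=\sum_a\pi_k(a\mid V)R_\delta(a,\cdot)$.
> 4. Return $(Z',\tilde Z,V)$. The statistics may not otherwise use $X$ or $\hat Z$.

Step 3 is the construction of Liu and Zheng, applied one level above the code. The new step is Step 2. Since $T^{-1}$ has negative entries, it is not evident that this step can be carried out. The main theorem shows that it can.

**Theorem 2.1.** *Assume (A1) and (A2), and let $Q$ be any local channel with influence $B$. If*
$$\varepsilon B\Delta\le1/30,$$
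*then $T$ is invertible and $\Gamma=T^{-1}Q$ is a stochastic matrix. Consequently, for every $z$, a draw from $\Gamma(\hat Z,\cdot)$ has law exactly $Q(\cdot\mid z)$ given $Z=z$.*

We first prove a lemma. For scalars it is the induction of Dobrushin (1996), whose relation to the Lovász local lemma is explained by Scott & Sokal (2005). We need it for matrices that do not all commute.

**Lemma 2.2.** *Let $(E_A)_{A\subset[d]}$ be square complex matrices, with a submultiplicative norm satisfying $\|I\|=1$. Suppose that $E_\emptyset=I$ and that $E_{A\cup A'}=E_AE_{A'}$ whenever $A,A'$ are separated. Suppose also that, for some $\alpha\in[0,1]$,*
$$\|E_A\|\le\alpha(10\Delta)^{-|A|}\qquad(A\neq\emptyset).$$
*Then every $M_\Lambda=\sum_{A\subset\Lambda}E_A$ is invertible, and*
$$\|M_\Lambda^{-1}M_{\Lambda\setminus k}-I\|\le\frac{\alpha}{4\Delta}\qquad(k\in\Lambda).$$

**Proof:** We use induction on $|\Lambda|$, starting from $M_\emptyset=I$. Group the sets $A\ni k$ by their connected component $C$ containing $k$. This gives
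$$M_\Lambda=M_{\Lambda\setminus k}+\sum_CM_{\Lambda\setminus N(C)}E_C=M_{\Lambda\setminus k}(I+H),\qquad H=\sum_CM_{\Lambda\setminus k}^{-1}M_{\Lambda\setminus N(C)}E_C,$$
where $C$ ranges over the connected subsets of $\Lambda$ that contain $k$.

Deleting one vertex at a time writes $M_{\Lambda\setminus k}^{-1}M_{\Lambda\setminus N(C)}$ as a telescoping product of at most $\Delta|C|$ factors $M_{\Lambda'}^{-1}M_{\Lambda'\setminus j}$, with $|\Lambda'|<|\Lambda|$. By induction its norm is at most $e^{|C|/4}$.

The number of connected sets of size $l$ containing $k$ is at most the number of rooted $l$-vertex subtrees of the $\Delta$-ary tree. That number is $l^{-1}\binom{\Delta l}{l-1}\le(e\Delta)^{l-1}$. Hence
$$\|H\|\le\alpha\sum_{l\ge1}(e\Delta)^{l-1}\Big(\frac{e^{1/4}}{10\Delta}\Big)^l=\frac\alpha\Delta\cdot\frac{e^{1/4}}{10-e^{5/4}}\le\frac\alpha{5\Delta}.$$
So $I+H$ is invertible. Moreover $M_\Lambda^{-1}M_{\Lambda\setminus k}=(I+H)^{-1}$ is within $\|H\|/(1-\|H\|)\le\alpha/(4\Delta)$ of $I$. ∎

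**Proof of Theorem 2.1:** Matrices act on functions of $z$.

*Step 1: expansion over error sets.* Define
$$(T_\Lambda\phi)(z)=E_z\,\phi(\hat Z_\Lambda,z_{-\Lambda}),\qquad D_A=\sum_{C\subset A}(-1)^{|A\setminus C|}T_C .$$
Then $T=T_{[d]}$ and $T_\Lambda=\sum_{A\subset\Lambda}D_A$.

Let $A$ and $A'$ be separated. By (A1), changing $z_A$ does not change the law of $\hat Z_{A'}$, and $\hat Z_A$ is independent of $\hat Z_{A'}$. Hence $T_{A\cup A'}=T_AT_{A'}$. Applying this to subsets gives $D_{A\cup A'}=D_AD_{A'}$.

If $\hat Z_k=z_k$ for some $k\in A$, the terms defining $D_A$ cancel in pairs. Therefore
$$(D_A\phi)(z)=E_z\Big[1\{\hat Z_k\ne z_k\ \forall k\in A\}\sum_{C\subset A}(-1)^{|A\setminus C|}\phi(\hat Z_C,z_{-C})\Big]. \tag{4}$$

*Step 2: inversion.* Fix $o$. Let $g$ be the function $Q(o\mid\cdot)$, or the product of some of its factors, and identify $g$ with a diagonal matrix. For later use we introduce complex parameters $t_1,\dots,t_d$ with
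$$|t_k|\le\rho:=1/(30\varepsilon B\Delta).$$
The hypothesis says $\rho\ge1$. Put
$$E_A=\Big(\prod_{k\in A}t_k\Big)g^{-1}D_A\,g,\qquad \|M\|=\max_z\sum_{\hat z}|M(z,\hat z)|\,2^{\mathrm{dist}(z,\hat z)},$$
where dist is the Hamming distance. The triangle inequality makes this norm submultiplicative. Since $g(\hat z)/g(z)\le B^{\mathrm{dist}(z,\hat z)}$, formula (4) and (A2) give
$$\|E_A\|\le\big(\rho\varepsilon(1+2B)\big)^{|A|}\le(10\Delta)^{-|A|}.$$
Lemma 2.2 applies with $\alpha=1$. Define $\phi_\Lambda=M_\Lambda^{-1}\mathbf 1$.

The matrix $M_\Lambda$ changes only coordinates in $\Lambda$. The weights of these changes depend only on coordinates in $N(\Lambda)$, by (A1) and because every clique meeting $\Lambda$ lies in $N(\Lambda)$. Thus $M_\Lambda$ preserves the finite-dimensional space of functions of $z_{N(\Lambda)}$, and so does its inverse. Hence
$$\phi_\Lambda(z)\text{ depends only on }z_{N(\Lambda)}. \tag{5}$$

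*Step 3: positivity.* We prove together, by induction on $|\Lambda|$, that
$$|\phi_\Lambda(z)-\phi_{\Lambda\setminus k}(z)|\le\frac{|\phi_{\Lambda\setminus k}(z)|}{4\Delta}\qquad(k\in\Lambda), \tag{6}$$
$$|\phi_\Lambda(\hat z)|\le2^{\mathrm{dist}(z,\hat z)}|\phi_\Lambda(z)|. \tag{7}$$
Both hold for $\phi_\emptyset=\mathbf 1$. For (6), write
$$\phi_\Lambda-\phi_{\Lambda\setminus k}=(M_\Lambda^{-1}M_{\Lambda\setminus k}-I)\phi_{\Lambda\setminus k},$$
and use the lemma together with (7) for $\Lambda\setminus k$.

For (7) it is enough to treat $z$ and $\hat z$ that differ at one vertex $j$. Delete from $\Lambda$ the at most $\Delta$ vertices of $\Lambda\cap N(j)$. By (5), $\phi_{\Lambda\setminus N(j)}$ has the same value at $z$ and $\hat z$. Applying (6) to each deletion gives
$$\frac{|\phi_\Lambda(\hat z)|}{|\phi_\Lambda(z)|}\le\Big(\frac{4\Delta+1}{4\Delta-1}\Big)^\Delta\le e^{2/3}<2 .$$
This closes the induction.

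Now take all $t_k=1$ and $g=Q(o\mid\cdot)$. The functions $\phi_\Lambda$ are real, and (6) shows that they are positive. Column $o$ of $\Gamma$ is $T^{-1}g=g\,\phi_{[d]}>0$. Finally, $\Gamma\mathbf 1=T^{-1}\mathbf 1=\mathbf 1$ and $T\Gamma=Q$. ∎

**Theorem 2.3.** *Assume (1), (2), (A1) and (A2), and let $\varepsilon B\Delta\le1/30$ with $B$ as in (3). Then the output of Algorithm 1 has the same joint law with $(Z,Y)$ as if $(Z',V)$ had been drawn from $Q$ at the true code. Knockoff+ with any flip-sign statistics has $\mathrm{FDR}\le q$, for every $n$ and $d$. For independent codes the condition is $\delta\ge30K\varepsilon\Delta$.*

**Proof:** By (1), $\hat Z$ is independent of $Y$ given $Z$. Theorem 2.1 then shows that $(Z',V)$ has law $Q(\cdot\mid Z)$ given $(Z,Y)$. The law of a row is therefore
$$p(v)\,p(dy\mid z_S)\prod_k\pi_k(z_k\mid v)\,R_\delta(z_k,z_k')\,\mu_k(\tilde z_k\mid v).$$
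For $k\notin S$, summing over $z_k$ turns the $k$th factor into $\mu_k(z'_k\mid v)\mu_k(\tilde z_k\mid v)$, which is symmetric. Proposition 1 applies. ∎

**Power.** The only loss relative to an oracle that runs the same generator on the true code is the independent noise $R_\delta$. For example, take uniform codes in $\{\pm1\}^d$, a response with $|Y|\le1$, and
$$W_k=\Big|\frac1n\sum_iY_iZ'_{ik}\Big|-\Big|\frac1n\sum_iY_i\tilde Z_{ik}\Big|. \tag{8}$$
Let $x=\sqrt{2\log(4d/\gamma)/n}$, and call $k$ strong if $(1-\delta)|E\,YZ_k|>3x$. By Hoeffding's inequality, with probability at least $1-\gamma$ all $2d$ averages are within $x$ of their means. Then every $W_k\ge-x$, and every strong $W_k>x$. If at least $1/q$ variables are strong, all strong variables are selected.

For convolutional image models, a suitable encoder need not be assumed.

**Corollary 2.4.** *Let $f$ be a translation-equivariant decoder with a finite receptive field and vector-valued pixels, injective on codes indexed by $\mathbb Z^2$. On a discrete torus, let $X=f(Z)+\sigma\xi$, where $\xi$ is independent standard Gaussian noise. Assume (1) and (2). For each $\delta\in(0,1)$ there is $\sigma_0>0$, depending only on $f,\delta,b,r,L$, such that Theorem 2.3 applies for all $\sigma\le\sigma_0$, all image sizes and all $n$.*

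**Proof:** Some finite window of $f(z)$ determines $z_0$. Otherwise there would be pairs of codes that differ at the origin and whose images agree on arbitrarily large windows. A convergent subsequence would then contradict injectivity. The same window works on a torus, since codes on a torus lift to periodic codes.

Estimate $Z_k$ by least squares over the possible patterns in the window around $k$. Their number is bounded independently of the image size. Distinct patterns are at distance at least some $\eta>0$, since a pixel has finitely many possible means. The error probability is therefore at most $\varepsilon_0=C\exp\{-\eta^2/(8\sigma^2)\}$, with $C$ and $\eta$ depending only on $f$.

Join two sites if their windows overlap, if one affects the other's window, or if they share a factor of (2). This gives (A1) with bounded $\Delta$. Condition (A2) holds with $\varepsilon=\varepsilon_0^{1/\Delta}$, which tends to zero with $\sigma$. ∎

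Theorem 2.1 also covers the case where $Z$ confounds observed exposures $U_1,\dots,U_m$. Liu and Zheng decode from a posterior draw of $Z$. We can instead decode from the true $Z$, without observing it.

**Theorem 2.5.** *Let $Z$ have any law, known or not, and assume (A1) and (A2). Let $U$ given $Z$ follow a known local channel $Q$ with influence $B$, where $\varepsilon B\Delta\le1/30$. In place of (1), suppose that*
$$X\perp\!\!\!\perp(U,Y)\mid Z\qquad\text{and}\qquad Y\perp\!\!\!\perp U\mid(Z,U_S).$$
*Draw $\tilde U$ from row $\hat Z$ of $T^{-1}Q$. Then Knockoff+ with any flip-sign statistics of $(U,\tilde U,Y)$ selects exposures with $\mathrm{FDR}\le q$.*

**Proof:** By Theorem 2.1, a row has law $p(z)\,p(dy\mid z,u_S)\prod_jQ_j(u_j\mid z)Q_j(\tilde u_j\mid z)$. This is symmetric in $(u_j,\tilde u_j)$ for $j\notin S$, so Proposition 1 applies. ∎

In practice the error law is estimated. The next theorem requires only local accuracy, and the dimension enters only through a logarithm. Let $P'_z$ be a working error law with matrix $T'$. Suppose that for some $\alpha\in(0,1]$, all $z$ and all nonempty $A$,
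$$\sum_{a:\ a_k\ne z_k\ \forall k\in A}\big|P_z(\hat Z_A=a)-P'_z(\hat Z_A=a)\big|\le\alpha\varepsilon^{|A|}. \tag{9}$$

**Theorem 2.6.** *In the setting of Theorem 2.3 or 2.5, run the generator with $T'$ in place of $T$. Suppose that both error laws satisfy (A1) and (A2) with the same $G$ and $\varepsilon$, that (9) holds, and that $\varepsilon B\Delta^2\le1/750$. Then for every $\gamma\in(0,1)$,*
$$\mathrm{FDR}\le q\exp\Big\{\frac{n\alpha^2}2+\alpha\sqrt{2n\log(m/\gamma)}\Big\}+\gamma,$$
*where $m$ is the number of outputs of $Q$.*

**Proof:** Use the notation from the proof of Theorem 2.1, with primes for the working law. Set $\psi_\Lambda=M_\Lambda\phi'_\Lambda$. When all $t_k=1$, the actual output law given $z$ is $Q(o\mid z)\,\psi_{[d]}(z)$.

*Step 1: $\psi$ varies little locally.* By (5), $\phi'_A$ and $\psi_A$ depend only on $z_{N(A)}$. Also, $M_A$ and $M'_A$ commute with multiplication by functions that do not involve $z_A$. For separated sets it follows that
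$$\phi'_{A\cup A'}=\phi'_A\phi'_{A'},\qquad\psi_{A\cup A'}=\psi_A\psi_{A'}. \tag{10}$$
Fix $z$ and put $\kappa_A=\sum_{C\subset A}(-1)^{|A\setminus C|}\psi_C(z)$. These scalars factor over separated sets, and $\psi_\Lambda(z)=\sum_{A\subset\Lambda}\kappa_A$.

For $|t_k|\le\rho$, formulas (4) and (9) give $\|M_C-M'_C\|\le\alpha(11/10)^{|C|}$, and (6) gives $|\phi'_C|\le(5/4)^{|C|}$. Since $\psi_C-1=(M_C-M_C')\phi'_C$, we obtain $|\kappa_A|\le\alpha(19/8)^{|A|}$ for $A\ne\emptyset$.

Setting $t_k=0$ has the same effect as deleting $k$, so $\kappa_A$ vanishes whenever $t_k=0$ for some $k\in A$. On the diagonal $t_k\equiv t$, it is therefore holomorphic with a zero of order at least $|A|$ at the origin. Since $\rho\ge25\Delta$, the Schwarz lemma gives, at $t=1$,
$$|\kappa_A|\le\alpha\Big(\frac{19}{8\rho}\Big)^{|A|}\le\alpha(10\Delta)^{-|A|}.$$
By Lemma 2.2 for scalars, deleting at most $\Delta$ vertices changes $\log\psi$ by at most $\alpha/3$.

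Fix a null index $k$. In Theorem 2.3, $\psi_{[d]\setminus N(k)}$ depends on neither $z_k$ nor $z'_k$. In Theorem 2.5, $\psi_{[d]\setminus F_k}$ does not depend on $\tilde u_k$. In both cases the law of an observed row is within a factor $e^{\pm\alpha/3}$ of a measure invariant under the $k$th swap. Its log-likelihood ratio against the swapped law thus lies in $[-\alpha,\alpha]$.

*Step 2: the FDR bound.* This step is the leave-one-out argument of Barber et al. (2020). Let $\ell_k$ be the sum of these log-ratios over the rows, and let $\omega$ be the exponent in the theorem. Each summand $\ell$ has $Ee^{-\ell}=1$, so Hoeffding's lemma gives $E\ell\le\alpha^2/2$. Hoeffding's inequality then gives $P(\ell_k>\omega)\le\gamma/m$.

Let $\tau_k$ be the threshold computed with $|W_k|$ in place of $W_k$, and let $J_k=1+\#\{j\ne k:W_j\le-\tau_k\}$. Both are invariant under the $k$th swap. If $k$ is selected, then $\tau=\tau_k$ and $|\hat S|\ge J_k/q$. A change of measure gives
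$$\mathrm{FDR}\le\gamma+q\sum_{k\notin S}E\frac{1\{W_k\ge\tau_k,\ \ell_k\le\omega\}}{J_k}\le\gamma+qe^\omega\,E\sum_{k\notin S}\frac{1\{W_k\le-\tau_k\}}{J_k}.$$
Suppose that $j$ and $k$ both contribute to the last sum, with $\tau_j\le\tau_k$. The two modified vectors of statistics have the same counts at level $\tau_j$, so $\tau_k=\tau_j$. Each contributing $J_k$ is therefore at least the number of contributing indices, and the sum is at most one. ∎

## 3 Examples and Lower Bounds

We analyse two settings exactly. In both, $Z$ is uniform on $\{\pm1\}^d$ and $\hat Z=X$, so the encoder discards no information.

**Setting 1.** Let $d\ge1/q$ and $0<\varepsilon<1/2$. The observation $X_1$ is $Z_1$ flipped with probability $\varepsilon$. Independently for each $k\ge2$, $X_k$ equals $Z_1$ with probability $\varepsilon$ and equals $Z_k$ otherwise. Let $Y=Z_1$. Conditions (A1) and (A2) hold with $\Delta=d$, so Theorem 2.3 applies when $\varepsilon<1/(60d)$.

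**Setting 2.** Let $d=\Delta\ge2$ and $0<\beta\le1$. If $\prod_kZ_k=-1$, then with probability $\beta$ one uniformly chosen coordinate is flipped to give $X$. Otherwise $X=Z$. At most one error occurs, so (A1) and (A2) hold on the complete graph with $\varepsilon=\beta/\Delta$.

**Results.** The first result shows that even a perfectly trained variational encoder needs correction.

**Proposition 2.** *In Setting 1, draw $Z'$ from the exact posterior of $Z$ given $X$. Let $\tilde Z$ be an independent uniform vector, which is an exact Model-X knockoff of $Z'$. With the statistics (8), the FDR of Knockoff+ tends to $1-1/d$ as $n\to\infty$.*

**Proof:** For $k\ge2$, Bayes' rule gives $E[Z_k\mid X,Z_1]=(X_k-\varepsilon Z_1)/(1+\varepsilon)$. Since $EZ_1Z_k=0$,
$$E\,YZ'_k=-E\,\mathrm{Cov}(Z_1,Z_k\mid X)=\frac\varepsilon{1+\varepsilon}\,E\,\mathrm{Var}(Z_1\mid X)>0 .$$
Also $EYZ_1'=E\big[E(Z_1\mid X)^2\big]>0$. With probability tending to one, all $W_k$ are positive, and all $d$ variables are selected. Only the first is relevant. ∎

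For independent binary codes, Theorem 2.3 allows $\varepsilon\Delta<1/60$ and $\delta=60\varepsilon\Delta$. Neither can be improved in general by more than the factor 60.

**Theorem 3.1.** *Consider Setting 2.*

*(a) Let $\varepsilon\Delta=1$. There are two responses satisfying (1), with relevant sets $\{1\}$ and $\{2,\dots,\Delta\}$, that give the same law of $(X,Y)$. For every $n$, any procedure with $\mathrm{FDR}\le q$ under both selects a nonempty set with probability at most $2q$.*

*(b) Let $\varepsilon\Delta\le1$. If a randomized function of $X$ has law $R_\delta^{\otimes d}(z,\cdot)$ given $Z=z$ for every $z$, then $\delta\ge\varepsilon\Delta$.*

**Proof:** (a) Given $X=x$, the code equals $x$ with probability $1/2$, and equals each neighbour of $x$ with probability $1/(2\Delta)$. Since $\prod_kx_k=1$,
$$E[Z_1\mid X]=(1-1/\Delta)X_1,\qquad E[Z_2\cdots Z_\Delta\mid X]=X_1/\Delta .$$
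Take $Y\in\{\pm1\}$ with $E[Y\mid Z]=Z_1/(\Delta-1)$ in the first model, and $Y=Z_2\cdots Z_\Delta$ in the second. Both have $E[Y\mid X]=X_1/\Delta$, so the observed laws agree. The relevant sets are disjoint. Hence the two false discovery proportions of any nonempty selection sum to at least one.

(b) Fix $z$ with product $-1$, and consider the output $-z$. Each neighbour of $z$ is always observed without error. On observing such a neighbour, the function must therefore return $-z$ with probability $(\delta/2)^{d-1}(1-\delta/2)$. When $Z=z$, a neighbour is observed with probability $\beta$. Thus
$$(\delta/2)^d\ge\beta(\delta/2)^{d-1}(1-\delta/2),$$
which gives $\delta\ge\beta=\varepsilon\Delta$. ∎

## 4 Implementation

The matrix $T$ has $K^d$ rows, but it need not be formed. We count a real arithmetic operation, a uniform draw, or one evaluation of a probability $P_z(\hat Z_A=a)$ as one step. The method combines Taylor interpolation in a zero-free disc (Barvinok, 2016; Patel & Regts, 2017) with exact sampling from convergent approximations (Devroye, 1986).

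**Theorem 4.1.** *In Theorem 2.1, suppose that $\varepsilon B\Delta^2K^2\le1/400$. Then any row of $\Gamma$ can be sampled exactly in an expected $O(d)$ steps. The constant depends on $\Delta$, $K$, the largest alphabet size of an output, and the largest number of sets $F_i$ containing a vertex.*

**Proof:** Fix the row $\hat z$ and sample the outputs in order. Let $g_i=\prod_{j\le i}Q_j(o_j\mid\cdot)$, and let $\phi^{(i)}_\Lambda(t)$ be $\phi_\Lambda(\hat z)$ for $g=g_i$ and $t_k\equiv t$. By linearity, the first $i$ outputs have probability $(T^{-1}g_i)(\hat z)$. The conditional probability of $o_i$ is therefore
$$Q_i(o_i\mid\hat z)\,e^{\Phi(1)},\qquad\Phi(t)=\log\phi^{(i)}_{[d]}(t)-\log\phi^{(i-1)}_{[d]}(t).$$
By (6), the logarithms have holomorphic branches on $|t|\le\rho$ that vanish at zero. The two functions coincide after $F_i$ is deleted, so (6) also gives $|\Phi|\le2/3$. Since $\rho\ge13\Delta K^2$, Cauchy's estimate shows that the Taylor polynomial of degree $l$ approximates $\Phi(1)$ within $\rho^{-l}$.

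To compute this polynomial, write
$$\log\phi_{[d]}=\sum_A\chi_A,\qquad\chi_A=\sum_{C\subset A}(-1)^{|A\setminus C|}\log\phi_C .$$
The factorization (10) holds for $\phi$ as well, so $\chi_A=0$ unless $A$ is connected. As for $\kappa_A$, we have $\chi_A=O(t^{|A|})$. The terms for $g_i$ and $g_{i-1}$ cancel unless $A$ meets $F_i$. Thus at most $(e\Delta)^l$ sets contribute, each with at most $2^l$ subsets $C$.

For each such $C$, we need $M_C$ only on the $K^{|C|}$ codes that agree with $\hat z$ outside $C$. It is given by
$$M_C=\sum_{A\subset C}t^{|A|}(1-t)^{|C\setminus A|}g^{-1}T_A\,g .$$
Since $M_C=I$ at $t=0$, the coefficients of $\phi_C$ follow recursively from $M_C\phi_C=\mathbf 1$. The total cost at degree $l$ is at most $(4e\Delta K^2)^l$ times a polynomial in $l$.

Draw one uniform variable. Increase $l$ until the error bounds determine which interval of the conditional distribution function contains it. The result has exactly the required law. Degree $l+1$ is needed with probability $O(\rho^{-l})$. Since $4e<13$, the expected cost per output is bounded, and there are $O(d)$ outputs. ∎

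## 5 Discussion and Future Directions

Exact inference about latent variables does not require recovering them. Under our conditions a fixed fraction of the code may be misread in every row, at unknown positions. These errors can still be converted into independent noise, after which any flip-sign statistic can be used.

The guarantees have limits. The codes are finite-valued, and the encoder must be local and accurate for every code. The prior in Theorem 2.3 and the exposure model in Theorem 2.5 must be correct, since Theorem 2.6 treats misspecification of the error law only. Sharpness is proved for independent binary codes, and the constant in (3) grows quickly with the dependence in the prior. We report no experiments.

Three questions remain open. The first is whether fast sampling and robustness hold up to $\varepsilon\asymp1/\Delta$, rather than $1/\Delta^2$. The second is whether a similar correction exists for decoders that can only be inverted globally. The third is which nonlinear decoders with continuous codes admit an exact correction.
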